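\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ms}{\mathcal{M}}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\true}{\mathrm{true}}
\newcommand{\unif}{\xi_{\mathrm{unif}}}

\title{\bf The exact price of model uncertainty in sequential optimal design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ai, Dette, Liu and Yu constructed a $T$-stage design for a list of $K$ candidate models. If the model selection rule has a margin $\alpha$, its expected loss of efficiency in the true model is at most of order $(K+\log T)/(\alpha^2T)$. Under the same condition we construct a design whose loss is at most $(1+\alpha^{-2})/T$, for all $K$ and $T$. This design is asymptotically minimax for small margins. We determine the minimax constant, whose largest value is $1/9+\sqrt3/(24\pi)$. The logarithm is also removed when only the model in use can be checked, provided that a threshold is known. Finally, we drop the margin condition for regression models. The minimax loss with $n$ runs is then $(C^*+o(1))\log n/n$, four stages suffice to attain it, and for polynomial regression we find $C^*$ in closed form.
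\end{abstract}

\section{Introduction}

An optimal design extracts the most information from a given number of runs, but it is computed for one model (Pukelsheim, 2006). If several models are plausible, the experiment must also reveal which of them is correct. Classical responses to this difficulty are discrimination designs (Atkinson and Fedorov, 1975; Dette and Titoff, 2009) and sequential procedures that move from discrimination to estimation (Biswas and Chaudhuri, 2002; May and Tommasi, 2014). The natural benchmark is an experimenter who knows the true model, and the question is how much efficiency must be lost against this benchmark.

Ai, Dette, Liu and Yu (2023) gave a finite-stage bound for this loss. At each of $T$ stages they choose one of $K$ optimal designs by Thompson sampling, mix it with a uniform design, and apply a model selection rule to the new data. Their Condition 1 asks that the rule select the true model with probability above $c+\alpha$, and each rival with probability below $c-\alpha$. Their main result (Theorem 3; we quote the arXiv version throughout) is that the aggregated design satisfies
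\begin{equation}\label{old}
\E[\Eff_\true(\xi_{\ms,T})]\ge 1-\frac{(8+\alpha^2)\log T}{\alpha^2T}-\frac{(2+2/\alpha^2)K}{T}.
\end{equation}
Their Theorem 4 bounds the loss by a term of order $K\log T/(\alpha^2T)$ when only some models can be checked at each stage. With reference to Lai and Robbins (1985), they regard the logarithm as a necessary cost of exploration.

{\bf Our contribution:} We determine the optimal loss, both with and without Condition 1. Under Condition 1, neither $\log T$ nor $K$ is needed. A plurality rule, which does not use $c$ or $\alpha$, achieves
\begin{equation}\label{new}
\E[\Eff_\true(\xi_{\ms,T})]\ge 1-\frac1T\Big(1+\frac{1-c}{\alpha^2}\Big)
\end{equation}
(Theorem \ref{thm:finite}). This improves \eqref{old} for all values of the parameters. For small $\alpha$ we find the exact minimax constant over all sequential procedures, and the plurality rule attains it (Theorem \ref{thm:minimax}). If only the model in use can be checked and $c$ is known, the logarithm again disappears, but a factor $K-1$ is unavoidable (Theorem \ref{thm:partial}). Condition 1 fails in standard examples, where a rival imitates the true model on the support of an optimal design. There a logarithm can really be necessary, and we obtain its exact coefficient (Theorem \ref{thm:reg} and Corollary \ref{cor:poly}).

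The closest related work is as follows. In stochastic prediction with $K$ experts and gap $\Delta$, regret of order $\log K/\Delta$ is attainable and in general optimal (Mourtada and Ga\"iffas, 2019). This corresponds to a loss of order $\log K/(\alpha^2T)$. The factor $\log K$ can be avoided here because each stage casts a single vote. The order in \eqref{new} could also be derived from dimension-free martingale inequalities (Pinelis, 1994), but these do not give the minimax constant. Plurality rules are classical in multinomial selection (Bechhofer, Elmaghraby and Morse, 1959), and Gaussian limits for a total number of errors appear in Hjort and Fenstad (1992). In our problem the votes depend on the designs chosen, and the number of candidates is unrestricted. The mechanism behind Theorem \ref{thm:partial} is known for bandits with a known separating value (Feldman, 1962; Rodman, 1978; Lai and Robbins, 1984; Bubeck, Perchet and Rigollet, 2013), and we adapt it.

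The constant in Theorem \ref{thm:reg} is an analogue of that of Graves and Lai (1997). The scheme of estimating, testing and committing is taken from Lattimore and Szepesv\'ari (2017) and Dong and Ma (2022), and Ren, Jin and Xu (2024) give a batched version for linear bandits. These papers, and Wagenmaker and Foster (2023), treat additive rewards with finitely many actions or a positive minimal gap. Design efficiency is not additive, and on an interval the cost of a run can be arbitrarily small without being zero.

\section{Preliminaries}

\subsection{Problem setups}

Let $\X$ be a compact subset of a Euclidean space. The list $\ms=\{M_1,\dots,M_K\}$, $K\ge2$, consists of parametric models for a response observed at $x\in\X$, and it contains the true model $M_\true$. A design $\xi$ is a probability measure on $\X$ with finite support. Let $I_j(x)$ be the Fisher information of one run in $M_j$, and put $I_j(\xi)=\int I_j(x)\,\xi(dx)$. As in Ai et al.\ (2023), the information in a nonlinear model is evaluated at a fixed guess of the parameter.

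The criterion $\phi_j$ is a nonnegative, concave, positively homogeneous and upper semicontinuous function of the information matrix. Fix an optimal design $\xi_j^*$, write $I_j^*=I_j(\xi_j^*)$, and assume $\phi_j(I_j^*)>0$. The efficiency
\[
\Eff_j(\xi)=\phi_j(I_j(\xi))/\phi_j(I_j^*)
\]
is concave in $\xi$ and takes values in $[0,1]$.

\subsection{Multi-stage designs}

At stage $t$ a procedure chooses a design $\xi_{(t)}$ from the earlier data, possibly at random, and takes a new batch of observations according to it. For $T$ batches of equal size the aggregated design is $\xi_{\ms,T}=T^{-1}\sum_{t=1}^T\xi_{(t)}$. Given a uniform design $\unif$, the \emph{hybrid designs} for $M_l$ are
\[
\rho\xi_l^*+(1-\rho)\unif,\qquad \rho\in\{1/2,2/3,3/4,\dots\}.
\]
A selection rule such as BIC is applied to batch $t$ and returns a \emph{vote} $\psi_t\in\{1,\dots,K\}$. We write $\theta_j(\xi)$ for the probability that a batch taken according to $\xi$ votes for $M_j$. Given the past and $\xi_{(t)}$, the event $\psi_t=j$ therefore has probability $\theta_j(\xi_{(t)})$. This is the sense in which $\theta_j$ enters the proofs of Ai et al.\ (2023).

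\subsection{Regression models and the cost of a run}\label{sec:regset}

The following assumptions are used only for Algorithm \ref{alg2}, Theorem \ref{thm:reg} and Section \ref{sec:ex}.
\begin{itemize}
\item[(R1)] The response at $x$ has density $\exp[\{yf(x)-b(f(x))\}/\sigma^2]$ with respect to a fixed nondegenerate measure, and $\sigma$ is known. Model $M_j$ states that $f\in\F_j$. The sets $\F_j$ are pairwise disjoint and compact in $C(\X)$ with the supremum norm $\|\cdot\|$. Their members take values in the interior of the natural parameter space.
\item[(R2)] The map $x\mapsto I_j(x)$ is continuous, $I_j^*$ is positive definite, and $\phi_j$ is differentiable at $I_j^*$.
\end{itemize}
These cover normal, logistic and Poisson regression under the $D$- or $A$-criterion. Put $\F=\bigcup_j\F_j$. The \emph{rivals} of $f\in\F_j$ are the members of $\F\setminus\F_j$. The Kullback--Leibler divergence of one run is
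\[
D_{f,g}(x)=\big[b(g(x))-b(f(x))-b'(f(x))\{g(x)-f(x)\}\big]/\sigma^2 .
\]
We measure the cost of a run by
\[
\Delta_j(x)=1-\mathrm{tr}\{\nabla\phi_j(I_j^*)I_j(x)\}/\phi_j(I_j^*).
\]
By the equivalence theorem (Pukelsheim, 2006), $\Delta_j\ge0$, with equality on the support of $\xi_j^*$. Concavity and homogeneity give
\begin{equation}\label{tangent}
1-\Eff_j(\xi)\ge\int\Delta_j\,d\xi .
\end{equation}
An \emph{allocation} is a finite measure on $\X$ with finite support. An allocation $\nu$ \emph{certifies} $f$ if $\int D_{f,g}\,d\nu\ge1$ for every rival $g$. For $f\in\F_j$ and $\eta\ge0$ define
\[
C_\eta(f)=\inf\Big\{\int(\Delta_j+\eta)\,d\nu:\ \nu\text{ certifies }f\Big\},\qquad C(f)=C_0(f),\qquad C^*=\sup_{f\in\F}C(f).
\]
These numbers are finite by Lemma \ref{lem:est} in the appendix.

\section{Sequential designs by voting and by testing}

The first algorithm always uses the model with the most votes. Let $V_j(t)$ be the number of votes for $M_j$ in the first $t$ stages.

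\begin{algo}[Plurality design]\label{alg1}
Set $V_j(0)=0$ for all $j$. For $t=1,\dots,T$:
\begin{enumerate}
\item[(1)] {\bf Selection.} Let $\tau_t$ maximize $V_j(t-1)$, with ties broken by any fixed rule. Take a batch according to
\[
\xi_{(t)}=\rho_t\xi^*_{\tau_t}+(1-\rho_t)\unif,\qquad \rho_t=1-\frac1{t(t+1)} .
\]
\item[(2)] {\bf Evaluation.} Compute the vote $\psi_t$ of this batch.
\item[(3)] {\bf Updating.} Set $V_j(t)=V_j(t-1)+\ind(\psi_t=j)$.
\end{enumerate}
Return $\xi_{\ms,T}$ and the final leader $\tau_{T+1}$.
\end{algo}

\begin{remark}
Algorithm \ref{alg1} differs from that of Ai et al.\ (2023) in two respects. The leader replaces the Thompson sample, and the weights of the uniform design are summable. Every $\xi_{(t)}$ is still a hybrid design, so their Condition 1 applies unchanged.
\end{remark}

\begin{remark}\label{rem:partial}
A batch may be too small to compare all the models. Suppose that stage $t$ yields only a score $\zeta_t\in\{0,1\}$, where $\zeta_t=1$ means that $M_{\tau_t}$ is accepted. Given a threshold $c$, we then replace $V_j(t)$ in Algorithm \ref{alg1} by
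\[
S_j(t)=\sum_{i\le t:\ \tau_i=j}(\zeta_i-c).
\]
\end{remark}

The second algorithm is for the models of Section \ref{sec:regset} and a budget of $n$ runs. It has tuning constants $\eta\in(0,1]$ and $\delta>0$. It uses a finite grid $\X_\delta$ and an estimator of $f$ with accuracy $\delta$, both constructed in Lemma \ref{lem:est}. That lemma also supplies the constant $a$ below. For each $f\in\F_j$ fix a certifying allocation $\nu_f$ with $\int(\Delta_j+\eta)\,d\nu_f\le C_\eta(f)+\eta$.

\begin{algo}[Four-stage design]\label{alg2}\hfill
\begin{enumerate}
\item[(1)] {\bf Pilot.} Take $\lceil\sqrt{\log n}\rceil$ runs at each point of $\X_\delta$ and compute the estimate $\hat f$. Let $\tau$ be the index with $\hat f\in\F_\tau$.
\item[(2)] {\bf Test.} Take $\lceil(1+\eta)\nu_{\hat f}(\{x\})\log n\rceil$ runs at each support point $x$ of $\nu_{\hat f}$. Accept if their likelihood under $\hat f$ is at least $n$ times their likelihood under every rival of $\hat f$.
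\item[(3)] {\bf Repair.} If the test does not accept, take $\lceil a^{-1}\log n\rceil$ new runs at each point of $\X_\delta$. Estimate $f$ from them and let $\tau$ be the index of the new estimate.
\item[(4)] {\bf Estimation.} Distribute the remaining runs according to $\xi_\tau^*$, rounding each count up or down.
\end{enumerate}
\end{algo}

\section{Theoretical results}

All proofs are in the appendix.

\subsection{Asymptotic properties}\label{sec:asy}

We begin with the hypothesis under which \eqref{old} was obtained.

\begin{condition}\label{c1}
There are $\alpha\in(0,1/2)$ and $c\in(\alpha,1-\alpha)$ such that every hybrid design $\xi$ satisfies $\theta_\true(\xi)>c+\alpha$ and $\theta_j(\xi)<c-\alpha$ for all $j\ne\true$.
\end{condition}

A \emph{problem} consists of a design space, a finite list of models with their criteria, a uniform design, a way of taking batches, and a selection rule. A \emph{truth} is a model from the list together with a parameter value. Define the minimax loss
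\[
L_T(c,\alpha)=\sup_{\text{problem}}\ \inf_{\text{procedure}}\ \sup_{\text{truth}}\ \E[1-\Eff_\true(\xi_{\ms,T})],
\]
where the last supremum is over the truths that satisfy Condition \ref{c1} with the given $c$ and $\alpha$. The procedure may know $c$ and $\alpha$, use arbitrary designs, and see all the data. For independent standard normal variables $Z_1,Z_2,\dots$ put
\[
v(m)=\E\Big[\big(\max_{1\le j\le m}Z_j-Z_1\big)^2\Big].
\]

\begin{theorem}\label{thm:minimax}
Fix $c\in(0,1/2]$. As $\alpha\to0$ and $\alpha^2T\to\infty$,
\[
\alpha^2T\,L_T(c,\alpha)\longrightarrow\kappa(c):=\frac c4\,v(\lfloor1/c\rfloor).
\]
The same limit holds if the infimum over procedures is replaced by Algorithm \ref{alg1}. Moreover,
\[
\max_{0<c\le1/2}\kappa(c)=\kappa(1/3)=\frac19+\frac{\sqrt3}{24\pi}=0.1340\ldots
\]
\end{theorem}

The reason for this formula is that at most $\lfloor1/c\rfloor$ models can collect votes at a rate near $c$, however long the list is. The hardest case is a close race among three models; a race between two gives $\kappa(1/2)=1/8$. Values $c>1/2$ are omitted because the true model then leads by at least $2c-1$, whatever the value of $\alpha$.

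\subsection{Finite stage analysis}\label{sec:fin}

\begin{theorem}\label{thm:finite}
Under Condition \ref{c1}, Algorithm \ref{alg1} satisfies, for all $K$ and $T$,
\begin{gather}
\E\Big[\sum_{t=1}^T\ind(\tau_t\ne\true)\Big]\le\frac{1-c}{\alpha^2},\label{mist}\\
\E[\Eff_\true(\xi_{\ms,T})]\ge1-\frac1T\Big(1+\frac{1-c}{\alpha^2}\Big),\label{eff}\\
\pr(\tau_{t+1}\ne\true)\le\frac{\exp(-\alpha^2t/c)}{c-\alpha}\qquad(0\le t\le T).\label{tail}
\end{gather}
\end{theorem}

Thus the probability of reporting a wrong model is also exponentially small, uniformly in $K$. There is no conflict with Lai and Robbins (1985), because under Condition \ref{c1} every design carries information about every model. For partial checks we need less.

\begin{condition}\label{c2}
There are $\alpha\in(0,1/2)$ and $c\in(\alpha,1-\alpha)$ such that a batch from any hybrid design for $M_j$ accepts $M_j$ with probability above $c+\alpha$ if $j=\true$, and below $c-\alpha$ otherwise.
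\end{condition}

This follows from Condition 2 of Ai et al.\ (2023), together with the premise of their proof that a model can be checked at its own hybrid design. Unlike their algorithm, the rule in Remark \ref{rem:partial} needs the value of $c$.

\begin{theorem}\label{thm:partial}
Under Condition \ref{c2}, Algorithm \ref{alg1} modified as in Remark \ref{rem:partial} satisfies
\[
\E[\Eff_\true(\xi_{\ms,T})]\ge1-\frac{K-1}{T}\Big(\frac1{8\alpha^2}+\frac c\alpha\Big)-\frac1T .
\]
Conversely, let $K\ge2$ and $0<\alpha<\alpha'<1/2$. There is a problem with one run per stage, and $K$ truths satisfying Condition \ref{c2} with $c=1/2$, with the following property. For every sequence of procedures, the empirical design $\hat\xi_T$ of the $T$ runs satisfies
\[
\liminf_{T\to\infty}\ T\max_{\rm truth}\E[1-\Eff_\true(\hat\xi_T)]\ge\frac{K-1}{8\alpha'^2}.
\]
\end{theorem}

\subsection{Efficiency without a margin condition}\label{sec:reg}

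Condition \ref{c1} is restrictive. Suppose that $f\in\F_j$ and a rival $g\in\F_k$ agree on the support of $\xi_j^*$, and that batches of a fixed size are drawn at random from the hybrid designs for $M_j$. As $\rho\to1$, the total variation distance between the laws of a batch under $f$ and $g$ tends to zero. Condition \ref{c1} would keep $\theta_j-\theta_k$ away from zero, with opposite signs under $f$ and $g$. So it cannot hold for both.

The next theorem makes no assumption on a selection rule. It concerns the empirical design $\hat\xi_n$ of the $n$ runs actually made. For $f\in\F_j$ write $R_n(f)=\E_f[1-\Eff_j(\hat\xi_n)]$. Only the lower bounds use the following condition.

\begin{condition}\label{c3}
No design is optimal for two different models.
\end{condition}

\begin{theorem}\label{thm:reg}
Assume (R1) and (R2).
\begin{itemize}
\item[(a)] There are tuning constants $\eta_n,\delta_n$, independent of $f$, for which Algorithm \ref{alg2} satisfies
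\[
\limsup_{n\to\infty}\frac{nR_n(f)}{\log n}\le C(f)\quad(f\in\F),\qquad
\limsup_{n\to\infty}\sup_{f\in\F}\frac{nR_n(f)}{\log n}\le C^*.
\]
\item[(b)] Assume Condition \ref{c3}. Consider any sequence of procedures, with any number of stages, such that $R_n(g)=O(n^{-1+\epsilon})$ for each $g\in\F$ and $\epsilon>0$. Then $\liminf_{n\to\infty}nR_n(f)/\log n\ge C(f)$ for every $f\in\F$.
\item[(c)] Under Condition \ref{c3},
\[
\inf_{\rm procedure}\ \sup_{f\in\F}R_n(f)=(C^*+o(1))\frac{\log n}{n}.
\]
\end{itemize}
\end{theorem}

\section{Examples}\label{sec:ex}

Both examples use normal errors and the $D$-criterion, so $D_{f,g}=(f-g)^2/(2\sigma^2)$. Runs on the support of $\xi_j^*$ cost nothing, and this allows us to disregard most rivals.

\begin{lemma}\label{lem:reduce}
Let $f\in\F_j$. Suppose that an allocation $\nu$ satisfies $\int D_{f,g}\,d\nu\ge1$ for every rival $g$ that agrees with $f$ on the support of $\xi_j^*$. Then $C(f)\le\int\Delta_j\,d\nu$. In particular, $C(f)=0$ if there is no such rival.
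\end{lemma}

\subsection{Nonlinear models for dose-response studies}

Ai et al.\ (2023, Section 5.1) consider, among others, the linear model and the Emax model $\beta_0+\beta_1x/(x+\beta_2)$ on $[0,1]$. Take these two, with compact parameter sets, a slope bounded away from zero, and $0<B_0\le\beta_2\le B_1$. The linear model has a unique optimal design, supported on $\{0,1\}$, and its cost function is $\Delta(x)=2x(1-x)$. This design is singular for the Emax model, so Condition \ref{c3} holds.

Let $f$ be linear with slope $s$. A rival that agrees with $f$ at $0$ and $1$ satisfies
\[
g(x)-f(x)=\frac{sx(1-x)}{x+\beta_2},\qquad
\frac{D_{f,g}(x)}{\Delta(x)}=\frac{s^2x(1-x)}{4\sigma^2(x+\beta_2)^2}\le\frac{s^2}{16\sigma^2\beta_2(1+\beta_2)},
\]
with equality at $x=\beta_2/(1+2\beta_2)$. If the parameter set contains the rival of this form with $\beta_2=B_1$, then
\[
C(f)=16\sigma^2B_1(1+B_1)/s^2 .
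\]
The constraint for this rival gives the lower bound. For the upper bound, apply Lemma \ref{lem:reduce} to a point mass at the dose $B_1/(1+2B_1)$, noting that $|g-f|$ decreases in $\beta_2$.

\subsection{Polynomial regression of unknown degree}

Let $\X=[-1,1]$. For $j=1,\dots,K$, let $\F_j$ consist of the polynomials of degree $j$ with coefficients in $[-B,B]$ and leading coefficient of modulus at least $\gamma$, where $0<\gamma\le B$. Put
\[
c_j=\frac{2\sigma^2}{\gamma^2}\,\frac{j}{j+1}\binom{2j}{j}^2\,4^{K-2j-1}\quad(j<K),\qquad c_K=0 .
\]

\begin{corollary}\label{cor:poly}
For $f\in\F_j$ we have $C(f)\le c_j$. There is a constant $A_K$, depending only on $K$, such that equality holds whenever all coefficients of $f$ have modulus at most $B-A_K\gamma$. If $B\ge(A_K+1)\gamma$, then
\[
\inf_{\rm procedure}\ \sup_{f\in\F}R_n(f)\sim4^{K-2}\,\frac{\sigma^2}{\gamma^2}\,\frac{\log n}{n}.
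\]
\end{corollary}

The proof shows that the costly runs for checking degree $j$ can be placed at, or arbitrarily near, the zeros of the Chebyshev polynomial of degree $K-j$. For a line against a parabola, these are the familiar centre runs.

\section{Concluding remarks}

Under the margin condition of Ai et al.\ (2023), not knowing the model costs a bounded number of stages, regardless of the number of candidates. Without it, a logarithmic number of runs may be lost to rivals that the optimal design cannot detect. In both cases we have found the leading constant of the minimax loss.

Theorem \ref{thm:reg} is asymptotic, and its tuning constants come from a diagonal argument. A finite-sample version would be useful. We have also not determined the exact constant in that theorem when different models share an optimal design.

\appendix
\section{Appendix: Technical details}

In the upper bounds of Theorems \ref{thm:minimax}--\ref{thm:partial} we label the true model $M_1$ and write $p=c+\alpha$, $q=c-\alpha$. Concavity and nonnegativity give $\Eff_1(\xi_{\ms,T})\ge T^{-1}\sum_t\rho_t\ind(\tau_t=1)$. Since $\sum_t(1-\rho_t)\le1$, it follows that
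\begin{equation}\label{basic}
T\{1-\Eff_1(\xi_{\ms,T})\}\le1+\sum_{t=1}^T\ind(\tau_t\ne1).
\end{equation}

\subsection{Proof of the result in Section \ref{sec:asy}}

The proof uses \eqref{tail}, which is established independently in the next subsection. Let $m=\lfloor1/c\rfloor\ge2$ and define
\[
Q=\max_{2\le j\le m}(Z_j-Z_1),\qquad h(s)=\pr(\sqrt{cs}\,Q\ge2s)\quad(s>0).
\]
The law of $Q$ is continuous, and
\begin{equation}\label{inth}
\int_0^\infty h(s)\,ds=\frac c4\,\E[\max(Q,0)^2]=\kappa(c).
\end{equation}

Consider independent \emph{reference votes} that equal $1$ with probability $p$, equal each of $2,\dots,m$ with probability $q$, and otherwise take some other value. This is possible because $p+(m-1)q\le mc\le1$. Let $V_j^\circ(t)$ be their counts. The increments of $V_j^\circ-V_1^\circ$, $2\le j\le m$, are bounded and have mean $-2\alpha$. As $\alpha\to0$, their variances tend to $2c$ and their covariances to $c$. If also $\alpha^2t\to s>0$, the central limit theorem for triangular arrays gives
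\begin{equation}\label{clt}
\alpha\max_{2\le j\le m}\{V_j^\circ(t)-V_1^\circ(t)\}\ \Longrightarrow\ \sqrt{cs}\,Q-2s .
\end{equation}

\begin{lemma}\label{lem:race}
Let Algorithm \ref{alg1} run indefinitely. Fix $s>0$ and put $t=\lfloor s/\alpha^2\rfloor$. Then
\[
\limsup_{\alpha\to0}\ \sup\ \pr(\tau_{t+1}\ne1)\le h(s),
\]
where the supremum is over all problems and truths that satisfy Condition \ref{c1}.
\end{lemma}

\begin{proof}
Put $\Lambda_j(i)=\sum_{l\le i}\theta_j(\xi_{(l)})$ and $X_j(i)=V_j(i)-\Lambda_j(i)$. Each $X_j$ is a martingale. Since $\sum_j\theta_j(1-\theta_j)\le1$, we have $\E\sum_jX_j(i)^2\le i$. Hence, for $y>0$,
\begin{equation}\label{cheb}
\pr\Big(\max_{j\ne1}\{X_j(i)-X_1(i)\}\ge y\Big)\le\pr\Big(\sum_jX_j(i)^2\ge\frac{y^2}2\Big)\le\frac{2i}{y^2}.
\end{equation}
Fix $\epsilon\in(0,1)$ and let $u=\lfloor\epsilon t\rfloor$. As $1-c<mc$, we can fix $c'$ with $(1-c)/m<c'<c$. The set
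\[
J=\{j\ne1:\Lambda_j(u)\ge c'u\}
\]
is determined by the first $u$ votes. It has at most $m-1$ elements, because $\sum_{j\ne1}\Lambda_j(u)\le(1-c)u$.

If $j\notin J\cup\{1\}$, then $\Lambda_1(t)-\Lambda_j(t)\ge(c-c')u$. By \eqref{cheb}, the probability that some such $j$ has $V_j(t)\ge V_1(t)$ is at most $2t/\{(c-c')u\}^2$, which tends to zero.

Next, $\Lambda_j(u)\le\Lambda_1(u)$ for all $j$. By \eqref{cheb}, outside an event of probability at most $2s\sqrt\epsilon$ we have $V_j(u)-V_1(u)<\epsilon^{1/4}/\alpha$ for all $j$.

Now condition on the first $u$ votes, and relabel so that $J\subseteq\{2,\dots,m\}$. We couple the later votes with reference votes. Choose disjoint intervals $E_1,\dots,E_m$ in $[0,1]$, of lengths $p,q,\dots,q$. At each stage draw a new uniform variable, and let the reference vote be $j$ if it falls in $E_j$. For $j\in J$, let the actual vote be $j$ on a subset of $E_j$ of measure $\theta_j\le q$. Let it be $1$ on a set of measure $\theta_1\ge p$ that contains $E_1$ and avoids these subsets. Assign the rest of $[0,1]$ to the other models according to their probabilities. The designs are functions of the earlier votes, so this generates the correct law. For $j\in J$, each increment of $V_j-V_1$ is at most the corresponding increment of $V_j^\circ-V_1^\circ$.

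The event $\tau_{t+1}\ne1$ requires $V_j(t)\ge V_1(t)$ for some $j\ne1$. Its probability is therefore at most
\[
\frac{2t}{(c-c')^2u^2}+2s\sqrt\epsilon+\pr\Big(\alpha\max_{2\le j\le m}\{V_j^\circ(t-u)-V_1^\circ(t-u)\}\ge-\epsilon^{1/4}\Big).
\]
This bound does not depend on the problem. Let $\alpha\to0$, apply \eqref{clt} with $(1-\epsilon)s$ in place of $s$, and then let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Upper bound.} By \eqref{basic}, Algorithm \ref{alg1} satisfies
\[
\alpha^2T\,\E[1-\Eff_1(\xi_{\ms,T})]\le\alpha^2+\int_0^\infty\sup\pr(\tau_{\lfloor s/\alpha^2\rfloor+1}\ne1)\,ds,
\]
with the supremum of Lemma \ref{lem:race}. For $\alpha\le c/2$, \eqref{tail} bounds the integrand by $(2/c)e^{1-s/c}$. By Lemma \ref{lem:race}, the reverse Fatou lemma and \eqref{inth}, the upper limit of the right side is at most $\kappa(c)$.

\emph{Lower bound.} Take $K=m+1$, $\X=\{1,\dots,K\}$ and one run per stage. Let $\alpha'=\alpha+\alpha^2$. For $j\le m$ define a distribution $P_j$ on $\{1,\dots,K\}$ by
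\[
P_j(j)=c+\alpha',\qquad P_j(i)=c-\alpha'\quad(i\le m,\ i\ne j),\qquad P_j(K)=1-mc+(m-2)\alpha'.
\]
For small $\alpha$ we have $0\le P_j(K)<c-\alpha$. Let $P_K$ be the point mass at $K$.

In model $M_j$ the response at $x$ is a pair $(U,U')$ of independent variables. Here $U\sim P_j$, and $U'$ is Bernoulli with mean $1/2+\beta\,\ind(x=j)$, where $|\beta|\le\beta_0$. At the guess $\beta=0$ the information is $I_j(x)=4\,\ind(x=j)$, so $\Eff_j(\xi)=\xi(\{j\})$. Let the vote be $U$. This is the BIC choice if $\beta_0$ is small enough, since $j=U$ is the unique maximizer of $P_j(U)$.

The $m$ truths $(M_j,\beta=0)$, $j\le m$, satisfy Condition \ref{c1}. Under them the law of a response does not depend on $x$, and $U'$ carries no information about $j$. Give these truths the uniform prior. For any procedure, the prior mean of $\E_j[\xi_{(t+1)}(\{j\})]$ is at most the success probability of the Bayes guess of $j$ from $t$ votes. The likelihood is proportional to $\{(c+\alpha')/(c-\alpha')\}^{V_j(t)}$, so the Bayes guess maximizes $V_j(t)$ over $j\le m$. By symmetry,
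\[
T\,L_T(c,\alpha)\ge\sum_{t=0}^{T-1}\pr_1\Big(\max_{2\le j\le m}V_j(t)>V_1(t)\Big).
\]
Under $\pr_1$ the votes are reference votes with margin $\alpha'$, and $\alpha'/\alpha\to1$. By \eqref{clt}, the summand with $t=\lfloor s/\alpha^2\rfloor$ tends to $h(s)$. Since $\alpha^2T\to\infty$, Fatou's lemma and \eqref{inth} give $\liminf\alpha^2TL_T(c,\alpha)\ge\kappa(c)$.

\emph{The maximum.} We have $\kappa(c)\le v(m)/(4m)$, with equality at $c=1/m$. Write $Z_{(m)}=\max_{j\le m}Z_j$. Gaussian integration by parts gives $\E[Z_1Z_{(m)}]=1/m$, so $v(m)=\E[Z_{(m)}^2]+1-2/m$. For $m=2,3,4$ the second moments are $1$, $1+\sqrt3/(2\pi)$ and $1+\sqrt3/\pi$ (Jones, 1948). Thus
\[
v(2)=1,\qquad v(3)=\frac43+\frac{\sqrt3}{2\pi},\qquad v(4)=\frac32+\frac{\sqrt3}{\pi}.
\]
With $F_y=\pr(Z_2\le Z_1+\sqrt y\mid Z_1)$ we have $v(m)=\int_0^\infty\E[1-F_y^{m-1}]\,dy$. Hence the increments of $v$ decrease. As $v(4)-v(3)<0.45<v(3)/3$, it follows that $v(m)/m<v(3)/3$ for all $m>3$. Also $v(2)/2<v(3)/3$. The maximum of $\kappa$ is therefore $v(3)/12$.
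\end{proof}

\subsection{Proof of the results in Section \ref{sec:fin}}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We use a potential to which a rival contributes only after it has received a vote. Let $r=p/c$, so that $1-1/r=\alpha/p$ and $r-1=\alpha/c$. Define
\[
G(t)=r^{-V_1(t)},\qquad W_j(t)=(r^{V_j(t)}-1)G(t),\qquad W(t)=\sum_{j\ne1}W_j(t).
\]
These are nonnegative, with $G(0)=1$ and $W(0)=0$. If $\tau_{t+1}=j\ne1$, then $G(t)+W_j(t)=r^{V_j(t)-V_1(t)}\ge1$. Hence
\begin{equation}\label{indic}
\ind(\tau_{t+1}\ne1)\le G(t)+W(t).
\end{equation}
Write $\E_t$ for expectation given the first $t$ stages, and $\theta_j$ for $\theta_j(\xi_{(t+1)})$. Condition \ref{c1} gives
\begin{align}
\E_t[G(t+1)-G(t)]&=-\theta_1\frac\alpha pG(t)\le-\alpha G(t),\label{driftG}\\
\E_t[W_j(t+1)-W_j(t)]&=-\theta_1\frac\alpha pW_j(t)+\theta_j\frac\alpha c\{W_j(t)+G(t)\}\nonumber\\
&\le-\frac{\alpha^2}cW_j(t)+\theta_j\frac\alpha cG(t),\nonumber
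\end{align}
where we used $\alpha-q\alpha/c=\alpha^2/c$. Since $\sum_{j\ne1}\theta_j\le1-p$,
\begin{equation}\label{driftW}
\E_t[W(t+1)-W(t)]\le-\frac{\alpha^2}cW(t)+(1-p)\frac\alpha cG(t).
\end{equation}
Take expectations and sum over $0\le t<T$. From \eqref{driftG} we obtain $\sum_t\E G(t)\le1/\alpha$, and then \eqref{driftW} gives $\sum_t\E W(t)\le(1-p)/\alpha^2$. These two bounds add up to $(1-c)/\alpha^2$. By \eqref{indic} this proves \eqref{mist}, and \eqref{eff} follows from \eqref{basic}.

Finally, let $\Phi=W+G/q$. Since $\alpha/c-\alpha/q=-\alpha^2/(cq)$, the drift bounds give $\E_t\Phi(t+1)\le(1-\alpha^2/c)\Phi(t)$. As $\Phi(0)=1/q$ and $\Phi\ge G+W$, \eqref{tail} follows from \eqref{indic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:partial}]
\emph{Upper bound.} If $\tau_t=1$, Hoeffding's lemma bounds the conditional mean of $\exp\{-8\alpha(\zeta_t-c)\}$ by $\exp\{-8\alpha^2+(8\alpha)^2/8\}=1$. Thus $\exp\{-8\alpha S_1(t)\}$ is a supermartingale. By the maximal inequality, $H=\max_{0\le t\le T}\{-S_1(t)\}$ satisfies $\pr(H\ge y)\le e^{-8\alpha y}$. Hence $\E H\le1/(8\alpha)$.

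For $j\ne1$, the index $S_j$ changes only at stages that begin with $S_j\ge S_1\ge-H$, and it then falls by at most $c$. So $S_j(T)\ge-H-c$. Let $N_j$ count the stages with $\tau_t=j$. Condition \ref{c2} gives $\E S_j(T)\le-\alpha\E N_j$. Therefore $\E N_j\le1/(8\alpha^2)+c/\alpha$, and \eqref{basic} yields the claim.

\emph{Lower bound.} Let $\X=\{1,\dots,K\}$. Take responses $(U,U')$ with $U'$ as in the proof of Theorem \ref{thm:minimax}, and consider the truths with $\beta=0$. Under $M_j$, let $U$ be Bernoulli with mean $1/2+\alpha'$ at $x=j$ and $1/2-\alpha'$ elsewhere. A hybrid design for $M_j$ is rounded to a single run at its heaviest point $j$, and the score is $U$. Then Condition \ref{c2} holds with $c=1/2$. If $N_j$ now counts the runs at $j$, then $\Eff_j(\hat\xi_T)=N_j/T$.

It suffices to consider a sequence $T\to\infty$ along which $\max_j\E_j[T-N_j]$ is bounded. Fix $i\ne j$ and an integer $l$. Record $U$ for runs at $i$ and $1-U$ for runs at $j$. These records are independent Bernoulli variables, with mean $1/2+\alpha'$ under $M_i$ and $1/2-\alpha'$ under $M_j$. All other observations have the same law under both truths, so they act as external randomization.

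Consider the first $l$ runs that fall in $\{i,j\}$, appending runs at $i$ after stage $T$ if there are fewer. By Markov's inequality, appending is needed with probability $o(1)$ under both truths. The position of run number $t+1$ among these is a randomized test between $M_i$ and $M_j$ based on $t$ records. By the Neyman--Pearson lemma, its two error probabilities add up to at least $2e_t$, where
\[
e_t=\pr(\Sigma_t<0)+\tfrac12\pr(\Sigma_t=0)
\]
and $\Sigma$ is a simple random walk from $0$ with upward probability $1/2+\alpha'$. Thus
\[
\E_iN_j+\E_jN_i\ge2\sum_{t<l}e_t-o(1).
\]
For $k\ge0$, the expected number of visits of $\Sigma$ to $-k$ is $(2\alpha')^{-1}\{(1-2\alpha')/(1+2\alpha')\}^k$. This gives $\sum_{t\ge0}e_t=1/(8\alpha'^2)$. Sum over the $K(K-1)/2$ pairs, divide by $K$, and let first $T$ and then $l$ tend to infinity.
\end{proof}

\subsection{Proof of the result in Section \ref{sec:reg}}

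By (R1), the members of $\F$ take values in a compact interval inside the natural parameter space. On this interval $b$ is smooth and $b''$ is bounded away from zero. Let $\delta_0>0$ be the smallest distance between two of the sets $\F_j$.

\begin{lemma}\label{lem:est}
For each $\delta>0$ there are finite sets $\X_\delta\subseteq\X$ and $\mathcal G_\delta\subseteq\F$, and a constant $a>0$, with the following property. From $N$ runs at each point of $\X_\delta$ one can compute $\hat f\in\mathcal G_\delta$ such that
\[
\sup_{f\in\F}\pr_f(\|\hat f-f\|>\delta)\le2|\X_\delta|e^{-aN}.
\]
Moreover, there is a single allocation $\nu_0$ that certifies every $f\in\F$.
\end{lemma}

\begin{proof}
The set $\F$ is equicontinuous. So we can choose $\X_\delta$ with $\|f-g\|\le\max_{\X_\delta}|f-g|+\delta/5$ for all $f,g\in\F$. Let $\mathcal G_\delta$ be a $\delta/5$-net of $\F$. At each grid point, estimate $f(x)$ by maximum likelihood over the compact interval above. By Chernoff's bound, the error exceeds $\delta/5$ with probability at most $2e^{-aN}$, for some $a>0$ independent of $f$ and $x$.

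Let $\hat f\in\mathcal G_\delta$ minimize the largest deviation from these estimates. If all errors are at most $\delta/5$, this deviation is at most $2\delta/5$. Then $|\hat f-f|\le3\delta/5$ on the grid, and $\|\hat f-f\|\le4\delta/5$.

Any $f$ differs from each of its rivals by at least $4\delta_0/5$ at some point of $\X_{\delta_0}$. A large multiple of the counting measure on $\X_{\delta_0}$ therefore serves as $\nu_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}(a)]
Fix $\eta\in(0,1]$. By Lemma \ref{lem:est}, $C_\eta$ is bounded on $\F$. Since $\eta\,\nu_f(\X)\le C_\eta(f)+\eta$, all the allocations $\nu_f$ have total mass at most some $A=A(\eta)$. Choose $L$ such that both
\[
|D_{f,g}(x)-D_{\tilde f,g}(x)|\qquad\text{and}\qquad|b'(f(x))-b'(\tilde f(x))|\,|\tilde f(x)-g(x)|/\sigma^2
\]
are at most $L\|f-\tilde f\|$, for all $f,\tilde f,g\in\F$ and $x\in\X$. Then fix $\delta<\delta_0$ with $6LA\delta\le\eta$.

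Let $f\in\F_j$ be the truth. In Steps 1--3, $\eta$ and $\delta$ are fixed, and all $O$ and $o$ terms are uniform in $f$. As $\mathcal G_\delta$ is finite, the first three stages use $O(\log n)$ runs on every sample path. In particular, they fit into the budget for large $n$.

\emph{Step 1: the final index is wrong with probability $O(1/n)$.} Condition on the pilot. If $\hat f\notin\F_j$, then $f$ is a rival of $\hat f$. The likelihood ratio of $\hat f$ to $f$ in the second stage has mean one. By Markov's inequality, the test accepts with probability at most $1/n$. If the third stage is used, it returns a wrong index with probability at most $2|\X_\delta|/n$.

\emph{Step 2: with probability $1-o(1)$, $\|\hat f-f\|\le\delta$ and the test accepts.} The first event has probability $1-o(1)$ by Lemma \ref{lem:est}. Condition on a pilot for which it occurs, so that $\hat f\in\F_j$. Let $x_1,\dots,x_N$ be the runs of the second stage. For large $n$ we have $N\le3A\log n$. Put $\varepsilon_i=Y_i-b'(f(x_i))$. The log-likelihood ratio of $\hat f$ to a rival $g$ equals
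\[
\sum_iD_{\hat f,g}(x_i)+\frac1{\sigma^2}\sum_i\{b'(f(x_i))-b'(\hat f(x_i))\}(\hat f-g)(x_i)+\frac1{\sigma^2}\sum_i\varepsilon_i(\hat f-g)(x_i).
\]
The first term is at least $(1+\eta)\log n$. The second has modulus at most $L\delta N\le(\eta/2)\log n$. For the third, take an $\epsilon$-net of $\F$ with $H_\epsilon$ elements. The $\varepsilon_i$ are independent and centred, with bounded variances, so
\[
\E\sup_{g\in\F}\Big|\sum_i\varepsilon_i(\hat f-g)(x_i)\Big|\le\mathrm{const}\cdot(\epsilon N+H_\epsilon\sqrt N).
\]
Since $\epsilon$ is arbitrary, this expectation is $o(\log n)$. Markov's inequality proves the claim.

\emph{Step 3: the loss.} Let $\mu$ be the counting measure of the runs in the first three stages. If the final index is $j$, then
\[
I_j(\hat\xi_n)-I_j^*=\frac1n\int\{I_j(x)-I_j^*\}\,\mu(dx)+O(1/n).
\]
This matrix is $O(\log n/n)$. Differentiability of $\phi_j$ and Euler's identity give
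\begin{equation}\label{lin}
n\{1-\Eff_j(\hat\xi_n)\}=\int\Delta_j\,d\mu+o(\log n).
\end{equation}
On the event of Step 2, every rival $g$ satisfies $\int D_{\hat f,g}\,d\nu_f\ge1-LA\delta\ge1/(1+\eta)$. Hence $(1+\eta)\nu_f$ certifies $\hat f$, and $C_\eta(\hat f)\le(1+\eta)\{C_\eta(f)+\eta\}$. On this event the third stage is skipped, so
\[
\int\Delta_j\,d\mu\le(1+\eta)\{C_\eta(\hat f)+\eta\}\log n+o(\log n).
\]
Outside this event, \eqref{lin} is $O(\log n)$ whenever the final index is $j$. By Step 2 this contributes $o(\log n)$ to the expectation. By Step 1 a wrong final index contributes $O(1)$. Altogether,
\begin{equation}\label{fixedeta}
\frac{nR_n(f)}{\log n}\le(1+\eta)^2\{C_\eta(f)+2\eta\}+o(1)\qquad\text{uniformly in }f.
\end{equation}

\emph{Step 4: tuning.} Choose $n_1<n_2<\cdots$ such that, for $\eta=1/k$, the remainder in \eqref{fixedeta} is at most $1/k$ when $n\ge n_k$. For $n_k\le n<n_{k+1}$ use $\eta_n=1/k$ and the corresponding $\delta$. By definition, $C_\eta(f)\downarrow C(f)$ as $\eta\downarrow0$. This proves the pointwise bound.

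For the uniform bound, fix $\epsilon>0$. Each $f\in\F_j$ is certified by some $\nu$ with $\int\Delta_j\,d\nu\le C^*+\epsilon$. Then $(1+\epsilon)\nu$ certifies all functions in a neighbourhood of $f$ in $\F_j$. Finitely many such neighbourhoods cover $\F$. Hence $\lim_{\eta\downarrow0}\sup_fC_\eta(f)\le(1+\epsilon)(C^*+\epsilon)$, and we let $\epsilon\to0$.
\end{proof}

The information inequality used for the lower bound need not be uniform over the rivals. The next lemma allows us to average it instead.

\begin{lemma}\label{lem:dual}
For $f\in\F_j$ there is a probability measure $\pi$ on $\F\setminus\F_j$ such that
\[
C(f)\int D_{f,g}(x)\,\pi(dg)\le\Delta_j(x)\qquad\text{for all }x\in\X.
\]
\end{lemma}

\begin{proof}
Put $\Psi(\xi,\pi)=C(f)\iint D_{f,g}\,d\xi\,\pi(dg)-\int\Delta_j\,d\xi$. For a design $\xi$, let $\lambda$ be the minimum of $\int D_{f,g}\,d\xi$ over the rivals. If $\lambda>0$, then $\xi/\lambda$ certifies $f$, so $C(f)\lambda\le\int\Delta_j\,d\xi$. This inequality is trivial if $\lambda=0$. Thus $\min_\pi\Psi(\xi,\pi)\le0$ for every $\xi$.

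The function $\Psi$ is affine and weakly continuous in each argument. Both domains are convex, and the set of measures $\pi$ is weakly compact. Under these conditions the minimax theorem of Sion (1958) gives $\min_\pi\sup_\xi\Psi=\sup_\xi\min_\pi\Psi\le0$. Now take one-point designs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}(b) and (c)]
The set of pairs $(I_j(\xi),I_k(\xi))$ is the convex hull of a compact set in a finite-dimensional space, so it is compact. By upper semicontinuity and Condition \ref{c3}, there is $\omega>0$ such that no design has efficiency above $1-\omega$ in two different models.

Fix $f\in\F_j$ and a rival $g$, and let $E_n=\{\Eff_j(\hat\xi_n)>1-\omega\}$. Markov's inequality gives $\pr_f(E_n)\to1$ and $\pr_g(E_n)\le R_n(g)/\omega$. Let $\mu_n=n\E_f\hat\xi_n$ be the expected counting measure of the runs. By the chain rule, $\int D_{f,g}\,d\mu_n$ is the Kullback--Leibler divergence between the laws of the whole experiment under $f$ and $g$. The data processing inequality yields
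\[
\int D_{f,g}\,d\mu_n\ge\pr_f(E_n)\log\frac1{\pr_g(E_n)}-\log2 .
\]
Since $R_n(g)=O(n^{-1+\epsilon})$ for all $\epsilon>0$, we obtain $\liminf_n(\log n)^{-1}\int D_{f,g}\,d\mu_n\ge1$ for each rival $g$. By \eqref{tangent} and Lemma \ref{lem:dual},
\[
nR_n(f)\ge\int\Delta_j\,d\mu_n\ge C(f)\int\Big(\int D_{f,g}\,d\mu_n\Big)\pi(dg).
\]
Divide by $\log n$ and apply Fatou's lemma. This proves (b).

For (c), take for each $n$ a procedure whose maximal loss is within $1/n$ of the infimum. By (a), its maximal loss is at most $(C^*+o(1))\log n/n$. So (b) applies to this sequence, and taking the supremum over $f$ gives the matching lower bound.
\end{proof}

\subsection{Proof of the results in Section \ref{sec:ex}}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
Fix $\epsilon>0$ and put $\nu_s=(1+\epsilon)\nu+s\xi_j^*$. The sets $\{g:\int D_{f,g}\,d\nu_s>1\}$ are open and increase with $s$, and they cover the compact set of rivals. Hence some $\nu_s$ certifies $f$. Its cost is $(1+\epsilon)\int\Delta_j\,d\nu$. Let $\epsilon\to0$.
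\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Let $P_j$ now denote the Legendre polynomial of degree $j$, whose leading coefficient is $a_j=2^{-j}\binom{2j}j$. We use the following classical facts (Guest, 1958; Pukelsheim, 2006, Chapter 9). The unique $D$-optimal design for degree $j$ gives equal weights to the $j+1$ zeros of the monic polynomial $w_j(x)=(x^2-1)P_j'(x)/(ja_j)$. Its standardized variance function, divided by $j+1$, is $1-\Delta_j(x)$, where
\[
\Delta_j(x)=\frac{(1-x^2)P_j'(x)^2}{j(j+1)} .
\]
In particular, Condition \ref{c3} holds.

Let $f\in\F_j$ and $r=K-j$. A rival that agrees with $f$ on the support of $\xi_j^*$ must have degree above $j$. If $r=0$, there is no such rival and $C(f)=0$. If $r\ge1$, every such rival has the form $g=f+w_jz$, where $z$ is a polynomial of degree $l\le r-1$ whose leading coefficient has modulus at least $\gamma$. The formulas for $w_j$, $\Delta_j$ and $c_j$ give
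\begin{equation}\label{ratio}
c_jD_{f,g}(x)=\frac{4^{r-1}}{\gamma^2}\,(1-x^2)z(x)^2\,\Delta_j(x).
\end{equation}
Let $u_l$ be the monic Chebyshev polynomial of the second kind, so that $\sin\vartheta\;u_l(\cos\vartheta)=2^{-l}\sin((l+1)\vartheta)$.

\emph{Lower bound.} Let $A_K$ be the largest modulus of a coefficient of the polynomials $w_ju_{K-j-1}$, $1\le j<K$. Under the stated restriction on $f$, the polynomial $g=f+\gamma w_ju_{r-1}$ belongs to $\F_K$. By \eqref{ratio}, $c_jD_{f,g}\le\Delta_j$. Every certifying allocation therefore costs at least $c_j$.

\emph{Upper bound.} Put $\vartheta_i=(2i-1)\pi/(2r)$ and $x_i=\cos\vartheta_i$ for $i=1,\dots,r$. The average of $\cos(k\vartheta_i)$ over $i$ is $0$ for $0<k<2r$ and $-1$ for $k=2r$. Hence $u_0,\dots,u_{r-1}$ are orthogonal for the inner product
\[
\langle y,z\rangle=\frac1r\sum_{i=1}^r(1-x_i^2)y(x_i)z(x_i).
\]
Their squared norms are $4^{-l}/2$ for $l<r-1$ and $4^{-(r-1)}$ for $l=r-1$. All of these are at least $4^{-(r-1)}$. Expanding in this basis shows that every $z$ as above satisfies $\langle z,z\rangle\ge\gamma^24^{-(r-1)}$.

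Suppose first that $\Delta_j(x_i)>0$ for all $i$. Let $\nu$ put mass $c_j/\{r\Delta_j(x_i)\}$ at $x_i$. Its cost is $c_j$, and \eqref{ratio} gives $\int D_{f,g}\,d\nu\ge1$ for all the rivals above. Lemma \ref{lem:reduce} yields $C(f)\le c_j$.

If some $\Delta_j(x_i)$ vanish, move those points slightly and define $\nu$ by the same formula. The polynomials $z$ range over a bounded set. So, for any $\epsilon\in(0,1)$, a small enough move gives $\int D_{f,g}\,d\nu\ge1-\epsilon$ for all these rivals. Hence $C(f)\le c_j/(1-\epsilon)$, and again $C(f)\le c_j$.

Finally, $c_{j+1}/c_j=(2j+1)^2/\{4j(j+2)\}<1$ for $j+1<K$. If $B\ge(A_K+1)\gamma$, then $f(x)=\gamma x$ has $C(f)=c_1$. Thus $C^*=c_1=4^{K-2}\sigma^2/\gamma^2$, and Theorem \ref{thm:reg}(c) completes the proof.
\end{proof}

\end{document}
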